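# A short proof of corrected bootstrap coupling bounds for kernel and additive M-smoothers

Claude

*Autonomous unpublished manuscript*

**AMS subject classifications:** 62G08, 62G09, 62G20

**Keywords:** Nonparametric regression; Bootstrap; Quantile regression; Additive model; Robust statistics

## Abstract

Härdle, Ritov and Wang (2015) state uniform bounds on the difference between the error of a robust smoother and that of its coupled bootstrap version. We give a short proof under explicit design, smoothness and identification conditions. For the kernel smoother with bandwidth $h\asymp n^{-1/5}$, the difference is almost surely $O(h^2\sqrt{\log n})$ on compact interior sets. For additive splines with mesh $H\asymp n^{-1/5}$, an even or quantile loss and $d\le n^{1/11}$ covariates, it is $O(H^2\sqrt{d\log n})$. This is the stated rate when $d$ is fixed or slowly increasing. Losses that are neither convex nor of bounded variation require a bounded search range. The statement as printed also admits boundary points and $d=O(n^{2/3})$, and we show by counterexamples that it is false in both respects.

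## 1. Introduction

A bootstrap confidence band uses the error of a resampled curve estimate as a substitute for the unknown error of the original one. One way to compare the two errors is to construct them on the same probability space and bound their uniform distance. Härdle, Ritov and Wang [7] do this for the curve

$$l(x)=\arg\min_\theta E\{\rho(Y-\theta)-\rho(Y)\mid X=x\},\tag{1}$$

where the loss $\rho$ has a bounded derivative. They use a kernel estimate when $X$ is scalar, and linear splines in the additive model

$$l(x)=m_0+\sum_{j=1}^d m_j(x_j).\tag{2}$$

Their Theorem 3.1 bounds the distance by $O_p(h^2\Gamma_n)$ in the first case and by $O_{a.s.}(H^2\Gamma_n)$ in the second. Here $\Gamma_n$ is *slowly increasing*, meaning that $n^{-\alpha}\Gamma_n\to0$ for every $\alpha>0$.

The closest predecessor is the coupling for quantile regression in [14], and the oversmoothed pilot estimate goes back to [6]. Other bootstrap bands are studied in [2,3], the wild bootstrap for quantiles in [5], and bands for additive mean regression in [10]. Uniform rates for M-smoothers are usually derived from Bahadur representations: see [11] for local polynomials, [1] for locally supported bases and [13] for sieves. We know of no proof of the theorem of [7] other than the argument given there. That argument compares the coupled errors observation by observation, linearizes both estimates by stochastic equicontinuity, and matches the expansions.

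Our starting point is that $h^2\asymp(nh)^{-1/2}$ for the prescribed bandwidth, and likewise for $H$. It therefore suffices to bound each of the two errors separately at its natural rate. We do so with one deviation inequality, which we prove. Neither a comparison of coupled errors nor a Bahadur representation is needed. Beyond elementary analysis and probability, we import only textbook covering number bounds.

Several ingredients are known. The deviation inequality is of a standard type, and its proof uses offset symmetrization as in [12]. The $L^2$ step for additive splines follows the tradition of [15]. The idea that the other components affect a given one only through their average error underlies two-stage estimates such as [8]. The bound on the inverse of a band matrix is due to [4]; see [9] for sup-norm stability in spline regression.

We do not prove the printed statement verbatim, because it is false. The kernel bound can fail at the boundary, and the additive bound can fail when $d$ grows like any positive power of $n$. We prove both bounds with these two cases excluded, under regularity conditions that Section 3 compares with the printed ones.

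Section 2 defines the estimates and outlines the argument. Section 3 states the results, Section 4 gives the counterexamples, and Section 5 concludes. All proofs are in the Appendix.

## 2. Models and bootstrap samples

Let $(X_i,Y_i)$, $i=1,\dots,n$, be i.i.d., with $X_i\in[0,1]^d$ and $Y_i=l(X_i)+\varepsilon_i$. The loss $\rho$ is Lipschitz, with a.e. derivative $\psi$. An estimate is any measurable choice of a minimizer.

### 2.1. Univariate case

Let $d=1$ and $K_b(u)=K(u/b)/b$. For a bandwidth $b\in\{h,g\}$, put

$$\hat l_b(x)=\arg\min_\theta\sum_{i=1}^nK_b(x-X_i)\rho(Y_i-\theta).\tag{3}$$

Let $W_i(x)=K_h(x-X_i)/\sum_kK_h(x-X_k)$, and let $\tilde F_x$ put mass $W_i(x)$ at the residual $\hat\varepsilon_i=Y_i-\hat l_h(X_i)$. Write $\psi_+=\psi\mathbf 1_{[0,\infty)}$. The centered law $\hat F_x$ is obtained by multiplying the masses on $[0,\infty)$ by

$$C_0(x)=1-\frac{\int\psi\,d\tilde F_x}{\int\psi_+\,d\tilde F_x}\tag{4}$$

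and renormalizing, so that $\int\psi\,d\hat F_x=0$. If (4) is not a positive number, set $\hat F_x=\tilde F_x$.

With i.i.d. uniform variables $U_i$ independent of the data, generate

$$Y_i^*=\hat l_g(X_i)+\hat F_{X_i}^{-1}(U_i),\qquad Y_i^\#=l(X_i)+F_{\varepsilon|X_i}^{-1}(U_i).$$

Applying (3) with bandwidth $h$ to these samples gives $\hat l^*_{h,g}$ and $\hat l^\#_h$. The quantity to be bounded is

$$A_n=(\hat l_h^\#-l)-(\hat l^*_{h,g}-\hat l_g).$$

### 2.2. Additive models

Let $H^{-1}$ be an integer, and let $v_0,\dots,v_{1/H}$ be the piecewise linear hat functions of height one with knots $kH$. The functions $v_k(x_j)$ span a space $\mathcal S$ of dimension $p=d/H+1$. Put

$$\hat m=\arg\min_{s\in\mathcal S}\sum_{i=1}^n\rho\{Y_i-s(X_i)\}.\tag{5}$$

We write every additive function as $a=a_0+\sum_ja_j(x_j)$ with $\int_0^1a_j=0$. Centering the components by any other probability measure, even a random one, at most doubles their sup norms.

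Suppose that $P(\varepsilon<0\mid X)=\tau\in(0,1)$. Let $Z_i$ be i.i.d. signs, independent of the data, with $P(Z_i=-1)=\tau$. Let $F_{i,\pm1}$ be the conditional distribution function of $|\varepsilon_i|$ given $X_i$ and $\pm\varepsilon_i>0$, and put $V_i=F_{i,\operatorname{sgn}\varepsilon_i}(|\varepsilon_i|)$. Generate

$$Y_i^*=\hat m(X_i)+Z_i|Y_i-\hat m(X_i)|,\qquad Y_i^\#=l(X_i)+Z_iF_{i,Z_i}^{-1}(V_i).$$

Applying (5) to these samples gives $\hat m^*$ and $\hat m^\#$, and we set

$$A_{n,j}=(\hat m_j^\#-m_j)-(\hat m_j^*-\hat m_j).$$

These are the schemes of [7]. We have fixed the sign of $C_0$ and the orientation of $Z_i$ so that the bootstrap scores are centered, as intended there.

### 2.3. Why is the proof short?

In both schemes the sample $(X_i,Y_i^\#)$ has the law of the original sample. For the first scheme this is the quantile transformation. For the second, $V_i$ is uniform given $X_i$ and independent of $Z_i$, so $Z_iF_{i,Z_i}^{-1}(V_i)$ has the conditional law of $\varepsilon_i$. We use nothing else about the coupling. By the triangle inequality, it remains to bound the original error and the bootstrap error.

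A kernel estimate is located by the sign of its score. For the additive estimate we first obtain an $L^2$ bound and then perturb the minimizer by a single hat function. This leaves a tridiagonal system for each component. The first-stage error $\hat m-l$ is treated as one more parameter, so one argument covers both $\hat m$ and $\hat m^*$.

## 3. Main results

Define the mean score and the excess risk by

$$\lambda(x,t)=E\{\psi(\varepsilon-t)\mid X=x\},$$

$$\varphi(x,t)=E\{\rho(\varepsilon-t)-\rho(\varepsilon)\mid X=x\}=-\int_0^t\lambda(x,s)\,ds.$$

The letters $c,C$ denote positive constants independent of $n$ and $d$. In the additive case the law of $(X,Y)$ may depend on $n$, as it must when $d$ grows.

**Assumptions**

**C.1** The function $\psi$ is bounded, and is Lipschitz on each of finitely many intervals that partition $\mathbb R$. If $\rho$ is convex or of bounded variation, minimization is unrestricted. Otherwise it is over values or functions bounded by a fixed $T\ge\|l\|_\infty+1$.

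**C.2** The design density satisfies $c\le f_X\le C$ on $[0,1]^d$, and the error density satisfies $f(\cdot\mid x)\le C$. Also $|l|\le C$, and $|l''|\le C$ or $\max_j|m_j''|\le C$, respectively.

**C.3** There is $t_0>0$ such that, for all $x$, we have $\lambda(x,0)=0$,

$$\lambda(x,s)-\lambda(x,t)\ge c(t-s)\quad(-t_0\le s<t\le t_0),\qquad\varphi(x,t)\ge c\quad(|t|\ge t_0).$$

**C.4** (Kernel case.) The functions $f_X$ and $\lambda$ have Lipschitz gradients on $[0,1]$ and $[0,1]\times[-t_0,t_0]$, respectively. The map $x\mapsto f(\cdot\mid x)$ is continuous in $L^1$, and $E\{\psi_+(\varepsilon)\mid X\}\ge c$.

**C.5** (Kernel case.) The kernel is a symmetric density of bounded variation with $K(u)\le Ce^{-|u|}$. The bandwidths satisfy $h\asymp n^{-1/5}$ and $h\le g=o(1/\log n)$. For compactly supported $K$, $h\le g\to0$ suffices.

**C.6** (Additive case.) We have $H\asymp n^{-1/5}$, $d\le n^{1/11}$ and $P(\varepsilon<0\mid X)=\tau$. Either $\rho$ is even and $\tau=1/2$, or $\rho(y)=y\{\tau-\mathbf 1(y<0)\}$.

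C.1 covers the four losses named in [7] with unrestricted minimization: the quantile, Huber, truncated quadratic and biweight losses. C.5 allows the Gaussian kernel and $g\asymp n^{-1/9}$. The two alternatives in C.6 are those for which the sign bootstrap of [7] is designed, and we do not require symmetric errors.

Some conditions are additions to the printed list A.1–A.7 of [7]. They are the bounds on $f_X$ and on second derivatives, the inequalities in C.3, C.4, the conditions on $K$, and the search range for the remaining losses. They make precise what the argument in [7] relies on. That argument divides by $f_X$, by the slope of the mean score and by the denominator in (4). It also expands the bias to second order and takes consistency of the minimizers for granted.

**Theorem 3.1.**

*(i) Let $d=1$ and assume C.1–C.5. For every compact $B\subset(0,1)$,*

$$\sup_{x\in B}|A_n(x)|=O_{a.s.}\big(h^2\sqrt{\log n}\big).$$

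*(ii) In model (2), assume C.1–C.3 and C.6. Then*

$$\max_{0\le j\le d}\ \sup_{x\in[0,1]}|A_{n,j}(x)|=O_{a.s.}\big(H^2\sqrt{d\log n}\big).$$

*In particular, if $d$ is fixed or slowly increasing, the bound is $O_{a.s.}(H^2\Gamma_n)$ with the slowly increasing sequence $\Gamma_n=\sqrt{d\log n}$.*

**Remark 1.** Part (i) holds almost surely rather than in probability, and $\Gamma_n$ is explicit in both parts. The power $H^2$ cannot be improved. Indeed, $A_{n,j}+m_j$ is linear between adjacent knots, so $m_j''\equiv2$ forces $\sup|A_{n,j}|\ge H^2/8$ on every such interval.

**Remark 2.** The proof works for any joint construction of the two samples with the same marginal laws. A bound of this order therefore does not by itself show that a bootstrap band has the correct coverage, and we make no claim about coverage.

## 4. Counterexamples

In both examples $\rho=\log\cosh$, and $\varepsilon$ is uniform on $[-1,1]$ and independent of $X$. Thus $\psi=\tanh$, $\tau=1/2$, and C.1 and C.3 hold.

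### 4.1. Univariate case

The set $B$ in [7] may be any compact subset of $[0,1]$. The endpoints have to be excluded.

**Proposition 4.1.** *Let $X$ be uniform, $l(x)=x$, $K=\frac12\mathbf 1_{[-1,1]}$, $h\asymp n^{-1/5}$ and $h\le g\to0$. Then $A_n(0)/h\to1/4$ almost surely.*

### 4.2. Additive model

Fix $0<\alpha\le1/11$ and an interval $B\subset[0,1]$ of positive length. Let $d=\lfloor n^\alpha\rfloor$ and $H\asymp n^{-1/5}$. For large $n$, choose a linear spline $\omega$ with knots $kH$, supported in $B$, such that $|\omega|\le1/2$, $\int\omega=0$ and $\int\omega^2\ge c$. Put

$$\zeta(x)=\frac1{\sqrt{d-1}}\sum_{j=2}^d\cos\frac{2\pi x_j}H,\qquad l=H^2\sqrt{d-1}\,\zeta,\qquad f_X=1+\omega(x_1)\sin\zeta.\tag{6}$$

Then $1/2\le f_X\le3/2$, every covariate is uniformly distributed, $|l|\le dH^2\to0$ and $|m_j''|\le4\pi^2$. The model therefore satisfies the assumptions of Theorem 3.1(ii). It also satisfies the conditions that [7] imposes on the model, including $d=O(n^{2/3})$.

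**Proposition 4.2.** *In model (6) there is $c>0$ such that*

$$\liminf_{n\to\infty}P\Big\{\sup_{x\in B}|A_{n,1}(x)|\ge cH^2\sqrt d\Big\}\ge\frac12.$$

Thus the factor $\sqrt d$ in Theorem 3.1(ii) is necessary, and in this model $\sup_B|A_{n,1}|$ is not $O_p(H^2\Gamma_n)$ for any slowly increasing $\Gamma_n$.

## 5. Conclusion

Under the conditions of Section 3, the coupling bounds of [7] follow from uniform rates for the two errors taken separately. The kernel bound holds in the interior, and the additive bound holds for slowly increasing dimension. Under these conditions, neither boundary points nor polynomially growing dimension can be admitted. We have not examined whether stronger assumptions on the design allow the latter.

## Appendix. Proofs

We write $a\lesssim b$ for $a\le Cb$. Unless stated otherwise, estimates hold for large $n$, with nonrandom constants, outside an event of probability $O(n^{-2})$. The Borel–Cantelli lemma then gives the almost sure statements.

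For convex $\rho$ we may argue with a finite $T$ as in C.1. We shall find that all restricted minimizers are interior, and by convexity they are then exactly the unrestricted ones. So in every case either the search range is bounded or $\rho$ has bounded variation.

If $\chi$ is bounded and piecewise Lipschitz, and $|y'-y|\le\eta$, then

$$|\chi(y')-\chi(y)|\lesssim\eta+\mathbf 1\{y\text{ is within }\eta\text{ of a break point of }\chi\}.\tag{A.1}$$

When $y$ has a bounded density and $\eta\le1$, the right side has first and second moments $O(\eta)$.

### A.1. A deviation inequality

Say that a class of functions bounded by $C$ has *size* $q\ge1$ if, for every finitely supported probability $Q$ and every $0<\eta\le1/2$, it has an $\eta$-net in $L^1(Q)$ with at most $\eta^{-Cq}$ elements. The following bounded classes have size $q$.

- The image of a bounded subset of a $q$-dimensional normed space under a map that is Lipschitz for the sup norm. This is the usual volume bound.
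- The class $\{\chi\circ v:v\in V\}$, where $\chi$ has bounded variation and $V$ is an affine space of functions of dimension $q$. This is the Vapnik–Chervonenkis bound [16, Lemmas 2.6.15 and 2.6.18, Theorem 2.6.7], applied to the two monotone parts of $\chi$.
- Sums, products and unions of two classes of size $q$, with a larger $C$.

Since $\psi$ is a bounded Lipschitz function plus a step function, these rules cover all classes used below.

**Lemma A.1.** *Let $\xi_1,\dots,\xi_n$ be independent, with empirical law $P_n$ and average law $P$. Let $\mathcal F$ have size $q$, and put $\beta=q\log n/n$. With probability at least $1-n^{-3}$,*

$$|(P_n-P)f|\lesssim\sqrt{\beta Pf^2}+\beta\qquad\text{for all }f\in\mathcal F.$$

**Proof.** Rescale so that $|f|\le1$. For $0<a\le1$ let $S_a=n\sup_f\{(P_n-P)f-a(P_n+P)f^2\}$. Take an independent copy $(\xi_i')$ and independent fair signs $\sigma_i$. Jensen's inequality and symmetry give

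$$Ee^{aS_a}\le E\sup_f\exp\sum_i\Big[a\sigma_i\{f(\xi_i)-f(\xi_i')\}-a^2\{f^2(\xi_i)+f^2(\xi_i')\}\Big].$$

Condition on the $2n$ points and replace $\mathcal F$ by a $1/n$-net for their empirical law. This changes the exponent by at most $6$. Each element of the net contributes expectation at most one, because $\cosh\{a(y-z)\}\le e^{a^2(y^2+z^2)}$. Hence $Ee^{aS_a}\le e^6n^{Cq}$.

By Markov's inequality and a union bound, with probability at least $1-n^{-3}$,

$$(P_n-P)f\le k^{-1}(P_n+P)f^2+Ck\beta,\qquad k=1,\dots,n,$$

for all members of $\mathcal F$, their negatives and their squares. The case of squares with $k=2$ gives $P_nf^2\lesssim Pf^2+\beta$. Now take $k=\max\{1,\lceil(Pf^2/\beta)^{1/2}\rceil\}$. ∎

### A.2. Proof of Theorem 3.1 in the univariate case

Put $\delta=h^2\sqrt{\log n}\asymp\{\log n/(nh)\}^{1/2}$. Deleting the part of $K$ outside $[-2\log n,2\log n]$ changes kernel averages of bounded functions by $O(1/n)$, and we use only such averages. By C.5 we may therefore assume that all kernel windows have length $o(1)$. The estimates below are uniform on any fixed compact subinterval of $(0,1)$, so they also apply at every $X_i$ in a window.

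Let $\chi$ range over indicators of intervals and the functions

$$\psi(\cdot-s),\qquad\psi_+(\cdot-s),\qquad\rho(\cdot-t)-\rho(\cdot-s).$$

Here $s$ and $t$ are bounded, except that $t$ is arbitrary when $\rho$ has bounded variation. This class has size one. Put $\mu_\chi(x,a)=E\{\chi(\varepsilon+a)\mid X=x\}$. Uniformly in $\chi$, this is Lipschitz in $a$ by (A.1), and uniformly continuous in $x$ by C.4.

The functions $K\{(x-X)/b\}\chi(Y)$ have second moment $O(b)$. For $b\in\{h,g\}$, Lemma A.1 thus gives

$$n^{-1}\sum_iK_b(x-X_i)\chi(Y_i)=E\{K_b(x-X)\chi(Y)\}+O(\delta).\tag{A.2}$$

In particular $n^{-1}\sum_iK_h(x-X_i)\asymp1$. With $(X-x)^k$ in place of $\chi(Y)$, the same argument and the symmetry of $K$ give $\sum_iW_i(x)(X_i-x)^k=O(\delta)$ for $k=1,2$. By Taylor's formula,

$$\sum_iW_i(x)G(X_i)=G(x)+O(\delta)\tag{A.3}$$

for all $G$ whose derivative is bounded by $C$ and $C$-Lipschitz on the window.

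Finally, we apply Lemma A.1 conditionally. The average second moment is still $O(h)$, so

$$\sum_iW_i(x)\{\chi(\eta_i)-E'\chi(\eta_i)\}=O(\delta).\tag{A.4}$$

Here either $\eta_i=\varepsilon_i$ and $E'$ conditions on the design, or $\eta_i=Y_i^*$ and $E'$ conditions on the data.

**Step 1: the original estimates.** By (A.2), the criterion in (3), divided by $n$ and centered at $\theta=l(x)$, equals $f_X(x)\varphi\{x,\theta-l(x)\}+o(1)$ uniformly. C.3 implies $\varphi(x,t)\gtrsim\min(t^2,1)$. Hence minimizers exist and are $l(x)+o(1)$.

By (A.2) again, the score $n^{-1}\sum_iK_b(x-X_i)\psi(Y_i-\theta)$ is within $O(\delta)$ of

$$\Lambda_b(x,\theta)=\int K(u)f_X(x+bu)\,\lambda\{x+bu,\theta-l(x+bu)\}\,du.$$

For $|\theta-l(x)|\le t_0/2$, the gradient of $\Lambda_b$ is bounded and Lipschitz uniformly in $b$, and $\partial_\theta\Lambda_b\le-c$. The symmetry of $K$ gives $\Lambda_b\{x,l(x)\}=O(b^2)$. So $\Lambda_b(x,\cdot)$ has a zero $l_b(x)=l(x)+O(b^2)$. Its derivative $l_b'=-\partial_x\Lambda_b/\partial_\theta\Lambda_b$ is bounded and Lipschitz uniformly in $b$.

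In this range of $\theta$, the score is positive below $l_b(x)-C\delta$ and negative above $l_b(x)+C\delta$. The score is minus the a.e. derivative of the criterion, so

$$\hat l_g=l_g+O(\delta),\qquad\hat l_h=l_h+O(\delta)=l+O(\delta).\tag{A.5}$$

**Step 2: the residual law.** By (A.5), $\hat\varepsilon_i=\varepsilon_i+O(\delta)$ in each window. Use (A.1), and bound the weight of the errors near break points by (A.4) for intervals. This gives

$$\int\chi\,d\tilde F_x=\sum_kW_k(x)\chi(\varepsilon_k)+O(\delta)=\sum_kW_k(x)\mu_\chi(X_k,0)+O(\delta).\tag{A.6}$$

The last sum is zero for $\chi=\psi$ and at least $c$ for $\chi=\psi_+$. Thus $C_0(x)=1+O(\delta)$, and (A.6) also holds for $\hat F_x$.

**Step 3: the bootstrap estimate.** Combining (A.4), (A.6) and (A.5), we get

$$\sum_iW_i(x)\chi\{Y_i^*-\hat l_g(x)\}=\sum_iW_i(x)\sum_kW_k(X_i)\,\mu_\chi\{X_k,l_g(X_i)-l_g(x)\}+O(\delta).$$

For $\chi=\rho(\cdot-t)-\rho$ the right side is $\varphi(x,t)+o(1)$. Hence $\hat l^*_{h,g}-\hat l_g=o(1)$.

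For $\chi=\psi(\cdot-t)$ with $|t|\le t_0/2$, we have $\mu_\chi(z,a)=\lambda(z,t-a)$. Applying (A.3) to the inner sum and then to the outer sum shows that the right side is $\lambda(x,t)+O(\delta)$. The sign argument of Step 1 now gives $\hat l^*_{h,g}-\hat l_g=O(\delta)$.

Since $\hat l_h^\#$ has the law of $\hat l_h$, it also satisfies (A.5). The triangle inequality proves part (i). ∎

### A.3. Proof of Theorem 3.1 in the additive case

Put $\delta=H^2\sqrt{\log n}$ and $\gamma=d\delta^2\asymp p\log n/n$. Let $\|\cdot\|_2$ be the Lebesgue $L^2$ norm. It is equivalent to the $L^2$ norm under the design law, and the components of an additive function are orthogonal for it.

Direct integration gives $\|\sum_ka_kv_k\|_2^2\asymp H\sum_ka_k^2$. By the Cauchy–Schwarz inequality, every $s\in\mathcal S$ therefore satisfies

$$\|s\|_\infty\le\sum_{j=0}^d\|s_j\|_\infty\lesssim\sqrt{d/H}\,\|s\|_2.\tag{A.7}$$

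The condition $d\le n^{1/11}$ ensures that $\sqrt{d\gamma/H}=o(H)$.

We treat two problems together. In each, $\hat\Delta$ minimizes $P_n\rho\{e-\Delta(X)\}$ over $\Delta\in r+\mathcal S$.

- **(a)** Here $e=e^0=\varepsilon$, and $l+r$ is $m_0$ plus the sum of the centered linear interpolants of the $m_j$. Then $\hat\Delta=\hat m-l$.
- **(b)** Here $e=Z|\varepsilon-u(X)|$, $e^0=Z|\varepsilon|$ and $r=0$, where $u\in\mathcal S-l$ and $\|u\|_\infty\le H$. For $u=\hat m-l$ we get $\hat\Delta=\hat m^*-\hat m$.

In both problems $\|r_j\|_\infty\lesssim H^2$, so $\|r\|_2^2\lesssim\gamma$ and $\|r\|_\infty=o(H)$. If the search is restricted, the feasible $\Delta$ are bounded by $2T$ and include all those with $\|\Delta\|_\infty\le1/2$.

Our bounds will hold simultaneously for all $u$. The symbol $P$ integrates over $(X,\varepsilon,Z)$ with $u$ and $\Delta$ held fixed. The classes indexed by $(u,\Delta)$ have size $p$: after splitting according to the sign of $\varepsilon-u(X)$, the variable $e-\Delta(X)$ is affine in $(u,\Delta)$, and the rules of Section A.1 apply. Step 1 for (a) will show that $u=\hat m-l$ is admissible in (b).

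Define $\lambda_e$ and $\varphi_e$ as $\lambda$ and $\varphi$, with $e$ in place of $\varepsilon$. Both $e$ and $e^0$ have bounded conditional densities, so $\lambda_e$ is Lipschitz in $t$. In problem (b), averaging over $Z$ gives, for either loss in C.6 and with $x$ suppressed,

$$\lambda_e(t)=\kappa_t\{\lambda(u+t)-\lambda(u-t)\},\qquad\varphi_e(t)=\kappa_t\{\varphi(u+t)+\varphi(u-t)-2\varphi(u)\},$$

where $\kappa_t=P(Z=\operatorname{sgn}t)$. For an even loss, the first identity holds because $e$ has the law of $Z(\varepsilon-u)$. For the quantile loss it follows from $\lambda_e(t)=\tau-P(e<t)$. The second identity is the integral of the first. Since $|u|\le H\to0$, C.3 yields in both problems

$$\min(t^2,1)\lesssim\varphi_e(x,t)\lesssim t^2,\qquad c\le-\frac{\lambda_e(x,t)}t\le C\quad(0<|t|\le t_0/2),\tag{A.8}$$

where the bounds on $\varphi_e$ hold for all $t$.

**Step 1: the $L^2$ bound.** Let $D_\Delta=\rho(e-\Delta)-\rho(e)$. We have $|D_\Delta|\lesssim\min(|\Delta|,1)$, so (A.8) gives $PD_\Delta^2\lesssim PD_\Delta$. Lemma A.1 then gives

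$$|(P_n-P)D_\Delta|\le\tfrac12PD_\Delta+C\gamma.$$

Consequently $P_nD_\Delta\le P_nD_r$ implies $PD_\Delta\lesssim PD_r+\gamma\lesssim\gamma$. For such $\Delta$, the spline $s=\Delta-r$ satisfies

$$\frac{\|s\|_2^2}{\max(1,\|s\|_\infty^2)}\le\int\min(s^2,1)\lesssim\gamma.$$

If $\|s\|_\infty>1$, then (A.7) would give $H/d\lesssim\gamma$, which is false for large $n$. Hence $\|s\|_2^2\lesssim\gamma$. In particular minimizers exist, and by (A.7) every minimizer $\hat\Delta=r+\hat s$ satisfies

$$\|\hat\Delta\|_2\lesssim\sqrt\gamma,\qquad\|\hat\Delta\|_\infty+\max_j\|\hat s_j\|_\infty=o(H).\tag{A.9}$$

**Step 2: perturbation by a hat function.** Let $v=v_k(X_j)$ and $\|\Delta\|_\infty\le H$, and write

$$\psi(e-\Delta)v=\psi(e^0)v+\{\psi(e-\Delta)-\psi(e^0)\}v.$$

The first term has second moment $O(H)$ and does not depend on $(u,\Delta)$. Lemma A.1 with $q=1$, and a union bound over the at most $n$ pairs $(j,k)$, bound its deviation by $O(H\delta)$. The second term has second moment $O(H^2)$ by (A.1), because $|e-\Delta-e^0|\le2H$. Lemma A.1 with $q=p$ bounds its deviation by $O(H\sqrt\gamma+\gamma)$. As $\delta\le\sqrt\gamma\le H$, we obtain uniformly

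$$(P_n-P)\{\psi(e-\Delta)v\}=O(H\sqrt\gamma).$$

Now compare $\hat\Delta$ with $\hat\Delta\pm\delta v$. By minimality and the Lipschitz property of $\lambda_e$,

$$0\le\mp\frac1\delta\int_0^\delta P_n\{\psi(e-\hat\Delta\mp tv)v\}\,dt=\mp P\{\lambda_e(X,\hat\Delta)v\}+O(H\sqrt\gamma).$$

Therefore

$$|P\{\lambda_e(X,\hat\Delta)\,v_k(X_j)\}|\lesssim H\sqrt\gamma\qquad\text{for all }j,k.\tag{A.10}$$

**Step 3: one component at a time.** Fix $j\ge1$. The function $\hat\Delta-\hat\Delta_j$ does not depend on $x_j$ and has $L^2$ norm $O(\sqrt\gamma)$. Also $\hat\Delta_j-\hat s_j=r_j=O(H^2)$. Since $f_X\le C$, it follows that $P\{|\hat\Delta-\hat s_j|\,v_k(X_j)\}\lesssim H\sqrt\gamma$. So (A.10) remains true with $\hat s_j(X_j)$ in place of $\hat\Delta$.

By (A.8) and (A.9), $\lambda_e\{x,\hat s_j(x_j)\}$ equals $-\hat s_j(x_j)$ times a factor in $[c,C]$. Integrating out the other coordinates gives a function $w$ with $c\le w\le C$ such that

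$$\Big|H^{-1}\int_0^1w\,\hat s_jv_k\Big|\lesssim\sqrt\gamma\qquad\text{for all }k.$$

Write $\hat s_j=\sum_ka_kv_k$. The last display says that $\|Ma\|_\infty\lesssim\sqrt\gamma$, where $M=(H^{-1}\int wv_kv_{k'})_{k,k'}$. This matrix is symmetric and tridiagonal, with eigenvalues in a fixed interval $[c,C]$. Hence

$$M^{-1}=C^{-1}\sum_{\nu\ge0}(I-M/C)^\nu.$$

The $\nu$th power has at most $2\nu+1$ nonzero entries in each row, and its spectral norm is at most $(1-c/C)^\nu$. Its absolute row sums are thus at most $\sqrt{2\nu+1}\,(1-c/C)^\nu$, which is summable. We conclude that $\|\hat s_j\|_\infty=\|a\|_\infty\lesssim\sqrt\gamma$.

Together with $|\hat\Delta_0|\le\|\hat\Delta\|_2$, this gives $\max_j\|\hat\Delta_j\|_\infty\lesssim\sqrt\gamma$ in both problems. Since $\hat m^\#$ has the law of $\hat m$, the triangle inequality proves part (ii). ∎

### A.4. Proofs of the propositions

In both examples $\lambda(t)=E\tanh(\varepsilon-t)$ is smooth and odd, with negative derivative. Put $w_0=-\lambda'(0)=E\psi'(\varepsilon)>0$.

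**Proof of Proposition 4.1.** The bounds (A.2) and (A.4) hold up to the boundary, also for $\chi=\psi'$. For $x\le1/2$ the mean score is $(2b)^{-1}\int_{(x-b)_+}^{x+b}\lambda(\theta-z)\,dz$, which vanishes when $\theta$ is the midpoint of the interval of integration. By the sign argument, $\hat l_b(x)$ is within $O(\delta)$ of this midpoint. Hence

$$\hat l_h^\#(0)=h/2+O(\delta),\qquad\hat l_g(z)-\hat l_g(0)=z/2+O(\delta)\quad(0\le z\le h),$$

and $\hat\varepsilon_i=\varepsilon_i+O(h)$ for $X_i\le2h$.

Step 2 of Section A.2, with $h$ in place of $\delta$, gives $\int\psi'\,d\hat F_z=w_0+o(1)$ for $z\le h$. Moreover $\int\psi\,d\hat F_z=0$ exactly. Lemma A.1 gives $\sum_iW_i(0)X_i=h/2+O(\delta)$. By (A.4) and Taylor's formula, uniformly for $|t|\le h$,

$$\sum_iW_i(0)\psi\{Y_i^*-\hat l_g(0)-t\}=w_0\sum_iW_i(0)(X_i/2-t)+o(h)=w_0(h/4-t)+o(h).$$

This score is decreasing in $t$, so $\hat l^*_{h,g}(0)-\hat l_g(0)=h/4+o(h)$. Thus $A_n(0)=h/4+o(h)$. ∎

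**Proof of Proposition 4.2.** Under Lebesgue measure $\zeta$ has a symmetric law, so $\int\sin\zeta=0$. For $j\ge2$, integrate $\sin\zeta$ over all coordinates except $x_j$. The resulting function has period $H$, has mean zero, and is symmetric about the midpoint of each knot interval. It is therefore orthogonal to all linear splines in $x_j$. Writing $\omega$ for $\omega(X_1)$, we obtain

$$P(s\omega)=\int s_1\omega\quad(s\in\mathcal S),\qquad P(l\omega)=H^2\sqrt{d-1}\int\omega^2\int\zeta\sin\zeta.\tag{A.11}$$

By the central limit theorem and $\int\zeta^2=1/2$, the last integral tends to $e^{-1/4}/2$. So $P(l\omega)\gtrsim H^2\sqrt d$.

Let $\hat\Delta=\hat m-l$. Since $\omega\in\mathcal S$ and $\rho$ is smooth, $P_n\{\psi(\varepsilon-\hat\Delta)\omega\}=0$. Apply Lemma A.1 to $\psi(\varepsilon)\omega$ and to the functions $\{\psi(\varepsilon-\Delta)-\psi(\varepsilon)\}\omega$, whose second moments are $O(\|\Delta\|_2^2)$. With (A.9) and $\lambda(t)=-w_0t+O(t^2)$, this gives

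$$|P(\hat\Delta\omega)|\lesssim\gamma+\sqrt{\log n/n}=o(H^2).$$

By (A.11), $\int\hat m_1\omega\gtrsim H^2\sqrt d$ with probability tending to one. The same holds for $\hat m_1^\#$.

With probability tending to one, the set of minimizers in (5) is bounded, by (A.9). On that event the map $s\mapsto(s(X_i))_i$ is injective on $\mathcal S$. As $\rho$ is strictly convex and coercive, the bootstrap minimizer then exists and is unique for every choice of signs. Reversing all the $Z_i$ changes the sign of $\hat m^*-\hat m$. Hence $\int(\hat m_1^*-\hat m_1)\omega\le0$ with probability at least $1/2-o(1)$.

Since $m_1=0$, we have $\int A_{n,1}\,\omega\gtrsim H^2\sqrt d$ with probability at least $1/2-o(1)$. The function $\omega$ is bounded and supported in $B$, so the proposition follows. ∎

## References

[1] M.D. Cattaneo, Y. Feng, B. Shigida, Uniform estimation and inference for nonparametric partitioning-based M-estimators, arXiv:2409.05715, 2024.

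[2] S.-K. Chao, K. Proksch, H. Dette, W.K. Härdle, Confidence corridors for multivariate generalized quantile regression, arXiv:1406.4421, 2014.

[3] G. Claeskens, I. Van Keilegom, Bootstrap confidence bands for regression curves and their derivatives, *Ann. Statist.* 31 (2003) 1852–1884.

[4] S. Demko, Inverses of band matrices and local convergence of spline projections, *SIAM J. Numer. Anal.* 14 (1977) 616–619.

[5] X. Feng, X. He, J. Hu, Wild bootstrap for quantile regression, *Biometrika* 98 (2011) 995–999.

[6] W.K. Härdle, J.S. Marron, Bootstrap simultaneous error bars for nonparametric regression, *Ann. Statist.* 19 (1991) 778–796.

[7] W.K. Härdle, Y. Ritov, W. Wang, Tie the straps: Uniform bootstrap confidence bands for semiparametric additive models, *J. Multivariate Anal.* 134 (2015) 129–145.

[8] J.L. Horowitz, S. Lee, Nonparametric estimation of an additive quantile regression model, *J. Amer. Statist. Assoc.* 100 (2005) 1238–1249.

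[9] J.Z. Huang, Local asymptotics for polynomial spline regression, *Ann. Statist.* 31 (2003) 1600–1635.

[10] D. Kim, C. Choi, Simultaneous inference for additive regression, arXiv:2610.41442, 2026.

[11] E. Kong, O. Linton, Y. Xia, Uniform Bahadur representation for local polynomial estimates of M-regression and its application to the additive model, *Econometric Theory* 26 (2010) 1529–1564.

[12] T. Liang, A. Rakhlin, K. Sridharan, Learning with square loss: Localization through offset Rademacher complexity, arXiv:1502.06134, 2015.

[13] T. Luo, Z. Zhou, Simultaneous inference for nonlinear time series, a sieve M-regression approach, arXiv:2605.02253, 2026.

[14] S. Song, Y. Ritov, W.K. Härdle, Bootstrap confidence bands and partial linear quantile regression, *J. Multivariate Anal.* 107 (2012) 244–262.

[15] C.J. Stone, Additive regression and other nonparametric models, *Ann. Statist.* 13 (1985) 689–705.

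[16] A.W. van der Vaart, J.A. Wellner, *Weak Convergence and Empirical Processes*, Springer, 1996.
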